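\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\Leak}{\operatorname{Leak}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{A Zero--One Law for Noisy Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which independent local noise channels allow quantum memory to give an exponential advantage in learning from copies of a state. They are exactly the channels whose outputs do not all commute. For every such channel there is an $n$-site testing problem that one joint measurement of two noisy copies solves, while adaptive single-copy measurements need $2^{\Omega(n)}$ copies. This includes depolarizing noise at every rate $\lambda<1$, even where the noise breaks entanglement and no quantum code can function. The same separation holds between $t+1$ and $t$ copies for every $t$. When the two learners suffer different noise we prove a zero--one law. If Holevo information through the first channel ever exceeds accessible information through the second, then constantly many copies beat exponentially many. Otherwise single-copy measurements simulate quantum memory with overhead logarithmic in the number of hypotheses. Against \emph{noiseless} single-copy experiments this gives a sharp depolarizing threshold between $0.422$ and $0.566$, strictly between the no-cloning and entanglement-breaking rates. Finally, we give polynomial-time protocols with superpolynomial advantage through channels of zero quantum capacity, including depolarizing noise up to rate $0.35$ and loss at any rate below one.
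\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who can store copies of an unknown state and measure them together may need exponentially fewer copies than one who measures each copy on arrival~\cite{CCHL,ACQ,HBC}. These separations were proved for noiseless access. Cotler, Gong and Kannan~\cite{CGK} pointed out that a fault-tolerant computer does not supply such access, because the system under study is not encoded and each of its sites suffers noise before the computer can protect it. They showed that one layer of depolarizing noise makes two-copy purity testing and Pauli shadow tomography exponentially expensive. They recovered an advantage for states lying in a holographic quantum code, at erasure rates below $1/48$, and suggested that without such protection one should expect only polynomial gains that shrink as the noise grows.

Later work sharpened the question. The noise of the whole interface can be reduced to one local channel at the input~\cite{KPC}. Below a small constant noise rate, a classical code written in hidden bases can replace the quantum code~\cite{LYD}. To our knowledge, all previous separations with polynomial cost for the quantum learner operate at noise rates where quantum information can still be transmitted. This leaves open the general problem behind~\cite{CGK}: \emph{which noise channels destroy the exponential advantage of quantum memory?}

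We solve this problem for independent noise on finite-dimensional sites. The advantage disappears only when the noise makes each site completely classical. In particular, depolarizing noise has no threshold below $\lambda=1$. For $\lambda\geq 2/3$ the noise is equivalent to measuring every qubit and preparing a new one, and two such copies can still be exponentially more useful together than apart.

The relevant resource is the difference between the Holevo information and the accessible information of an ensemble. Choose a rate between the two, and let the unknown state be a uniform mixture of the words of a hidden classical code of that rate. Since the rate is below the Holevo information, the noisy state has an extensive entropy deficit, which a joint measurement of a few copies can detect. Since the rate is above the accessible information, any measurement chosen without knowing the code sees almost no deficit. Thus an arbitrarily small gap on one site becomes an exponential separation on many. We also prove a converse. If no ensemble has a gap, there is no superpolynomial advantage for a learner using polynomially many copies of states with descriptions of polynomial length.

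\section{Main Results}

We compare two learners that receive copies of an unknown state $\rho$ on $n$ sites. The \emph{quantum learner} receives $\N^{\otimes n}(\rho)$ and may measure its copies jointly. The \emph{conventional learner} receives $\N'^{\otimes n}(\rho)$ and applies an arbitrary, adaptively chosen $n$-site measurement to each copy. Processing after the noise is ideal for both. Our main example is the depolarizing channel $\D_\lambda(\rho)=(1-\lambda)\rho+\lambda\one/2$.

Section~\ref{sec:all} treats equal noise, and Section~\ref{sec:law} treats arbitrary pairs of channels. Section~\ref{sec:thr} removes all noise from the conventional learner. Section~\ref{sec:eff} concerns running time. Formal statements and full proofs are in the appendices.

\subsection{Exponential advantage at every noise rate}\label{sec:all}

\begin{theorem}[Classification of noise channels, informal]\label{thm:all}
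Let both learners suffer the same noise $\N$. If the outputs of $\N$ commute, quantum memory gives no advantage. Otherwise, for every $t\geq1$, there is a testing problem that one measurement of $t+1$ noisy copies solves with exponentially small error, while adaptive $t$-copy measurements need $2^{\Omega(n)}$ copies. The lower bound also holds for learners that keep a sufficiently small linear number of qubits between measurements.
\end{theorem}

For $t=1$ this separation has the largest possible order, since two copies is the minimum for a joint measurement and $2^{O(n)}$ single copies suffice for tomography. The states involved are simple. For depolarizing noise, each is prepared by evaluating a hidden polynomial at a random point and writing the resulting bits as $\ket0$ and $\ket+$.

The lower bound must handle measurements entangled across all $n$ sites. We convert the accessible information of one site into a norm inequality that tensorizes, and deduce that a pairwise independent code is invisible to any fixed measurement. The upper bound projects onto the span of the typical subspaces of all candidate states. To reach exactly $t+1$ copies, we retain a random subset of the candidates. Its size is small enough for the projection to work on $t+1$ copies, and large enough to fool all $t$-copy measurements at once.

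Without this last step the problem is fully explicit. For $\D_\lambda$, Example~\ref{ex:tetra} gives a problem solved with $\lceil34(1-\lambda)^{-2}\rceil$ copies for which single-copy learners need $\frac29e^{(1-\lambda)^2n/24}$. Theorem~\ref{thm:all} also implies that the exponential separation for general shadow tomography survives every noise rate (Remark~\ref{rem:shadow}).

\subsection{A zero--one law for unequal noise}\label{sec:law}

Coupling a system to a quantum computer may be noisier than measuring it directly, so we now allow $\N'\neq\N$. Say that $(\N,\N')$ has an \emph{information gap} if some ensemble $\mathcal E$ on some number $m$ of sites satisfies
\begin{equation}\label{eq:gap}
\chi\big(\N^{\otimes m}(\mathcal E)\big)>\Iacc\big(\N'^{\otimes m}(\mathcal E)\big),
\end{equation}
where $\chi$ is the Holevo information and $\Iacc$ is the accessible information.

\begin{theorem}[Zero--one law, informal]\label{thm:law}
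If $(\N,\N')$ has an information gap, there is a problem with $2^{O(n)}$ candidate states that costs the quantum learner $O(1)$ copies and the conventional learner $2^{\Omega(n)}$. If it has no gap, then on every family of $M$ candidate states, a conventional learner with $O(T\log M)$ copies simulates every quantum learner with $T$ copies.
\end{theorem}

For the second statement, the conventional learner repeatedly applies the most informative measurement for its current posterior. In the absence of a gap, each measurement gains at least as much information as the learner's current relative-entropy error about the noisy state. The total gain cannot exceed $\log M$, so the error must become small.

\subsection{Noisy quantum memory against noiseless conventional experiments}\label{sec:thr}

\begin{theorem}[A threshold for depolarizing noise, informal]\label{thm:thr}
There is a constant $\lambda_\star$ with
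\[
0.4226\ldots=1-\frac1{\sqrt3}\;<\;\lambda_\star\;\leq\;\frac{7-\sqrt{13}}6=0.5657\ldots
\]
such that $(\D_\lambda,\id)$ falls in the first case of Theorem~\ref{thm:law} for $\lambda<\lambda_\star$ and in the second for $\lambda\geq\lambda_\star$. Moreover, $(\D_\lambda,\D_{\lambda'})$ falls in the first case whenever $1-\lambda>(1-\lambda')/\sqrt3$.
\end{theorem}

The quantum capacity of $\D_\lambda$ is zero for $\lambda\geq1/3$~\cite{BDE}, and $\D_\lambda$ breaks entanglement exactly for $\lambda\geq2/3$. The threshold for learning is therefore distinct from both the error-correction and the entanglement-breaking thresholds. The lower bound on $\lambda_\star$ comes from a two-qubit ensemble. For the upper bound, we show that classical shadows of noiseless copies predict every noisy joint measurement with bounded variance.

\subsection{Polynomial-time advantage at zero quantum capacity}\label{sec:eff}

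The preceding results concern sample complexity, and we do not know how to implement their joint measurement efficiently. A different protocol is efficient in a range that still extends past the limit of quantum error correction.

\begin{theorem}[Efficient protocols, informal]\label{thm:eff}
For erasure or amplitude damping at any rate below one, there is a problem that the quantum learner solves in polynomial time with $O(1)$ copies, while noiseless conventional learners need $2^{\Omega(n)}$. For depolarizing noise with $\lambda\leq0.35$, there is a problem that the quantum learner solves in polynomial time, while noiseless conventional learners need $2^{n^{\Omega(1)}}$ copies.
\end{theorem}

The state is divided into blocks that occasionally pass through the noise intact and signal that they have done so. At each position the learner pairs up the copies in which the block survived and measures each pair in the Bell basis. Gaussian elimination then decides whether the outcomes are consistent with a code written in hidden bases. Using a different pairing at each position makes the number of equations per copy linear in the survival probability, whereas a fixed pairing would make it quadratic. This is what carries the protocol past $\lambda=1/3$.

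\section{Outlook}

The tasks studied in~\cite{CGK} are fragile, but the advantage of quantum memory itself is not. Our states do contain redundancy, in keeping with the view of that paper that robust advantages require structure. The redundancy can be entirely classical, however, and the noise need only preserve some noncommutativity.

Several questions remain open. The most important is whether a polynomial-time protocol exists at every depolarizing rate. We have also not determined $\lambda_\star$; the two-qubit improvement in Appendix~\ref{app:thr} suggests that larger blocks may matter. We do not know whether the factor $\log M$ in Theorem~\ref{thm:law} can be removed in general, although it can for equal noise and for $(\D_\lambda,\id)$ with $\lambda\geq(7-\sqrt{13})/6$. Finally, our states are engineered. It would be valuable to find many-body systems whose entropy lies in the window that our construction exploits.

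\appendix
\bigskip
\noindent{\LARGE\textbf{Appendices}}

\paragraph{Roadmap for Appendices.} Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:def} and~\ref{app:prelim} give definitions and basic tools. Appendix~\ref{app:law} proves Theorem~\ref{thm:law}, and Appendix~\ref{app:all} refines its construction to prove Theorem~\ref{thm:all}. Appendices~\ref{app:thr} and~\ref{app:eff} prove Theorems~\ref{thm:thr} and~\ref{thm:eff}. Two technical lemmas are proved in Appendix~\ref{app:deferred}.

\section{Related Work}\label{app:related}

\paragraph{Noise-robust quantum learning.} Polynomial advantages with noisy devices appear in~\cite{HFP,CGK}. The closest work is that of Li, Ye and Deng~\cite{LYD}. They hide a linear code in unknown local Pauli bases and obtain, below a small constant depolarizing rate, a constant-copy test for separable states. They also prove a memory lower bound and give a polynomial-time test based on linear consistency. Their sources have constant depth in two or three dimensions, which we do not claim for ours. The states in Appendix~\ref{app:eff} are a block version of theirs. Our contributions are the full range of noise channels, the exact criterion and its converse, the optimal number of copies, and efficient protocols at zero quantum capacity.

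Chen et al.~\cite{CXC} study Pauli channel learning with a noisy memory. They use a single-excitation encoding, which we borrow in Appendix~\ref{app:eff}, to obtain an exponential ratio of costs at any loss rate. At high loss, their protocol itself uses exponentially many queries. They find the value $1-1/\sqrt3$ as the depolarizing threshold for Bell probes, and ask whether every memory that preserves entanglement gives an exponential advantage. Theorem~\ref{thm:thr} answers the analogous question in our model negatively. Noiseless separations between different numbers of copies are proved in~\cite{YLD,NTGK}.

\paragraph{Data locking.} The difference between Holevo and accessible information underlies quantum data locking~\cite{DHL,HLSW}. A difference of the form~\eqref{eq:gap} appears in~\cite{GHK} as an upper bound on locking capacity, and~\cite{Win,LL} give locking protocols over noisy channels. In those protocols the receiver knows the key. In our problem neither learner knows it, and it must stay hidden from the conventional learner over exponentially many uses.

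\paragraph{Techniques.} Lemma~\ref{lem:hide} is a soft-covering argument in the sense of~\cite{HV}, made uniform over measurements. Projecting onto the span of candidate subspaces is a known test, used for example in~\cite{HKK,LYD}. The converse in Theorem~\ref{thm:law} uses the posterior-averaging estimator of Yang and Barron~\cite{YB}. Lemma~\ref{lem:sub} is a uniform convergence bound in the spirit of~\cite{Aar}. The Fisher information bounds in Appendix~\ref{app:thr} are of Gill--Massar type~\cite{GM}, and the estimator there is the classical shadow of~\cite{HKP}.

\section{Definitions}\label{app:def}

All systems are finite-dimensional and all measurements have finitely many outcomes. Entropies are in nats unless stated otherwise. The channels $\N,\N'$ act on one site and have the same input space. A quantity is \emph{exponentially small} if it is at most $e^{-cn}$ for all large $n$, where $c>0$ may depend on every parameter other than $n$.

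\begin{definition}[Information gap]
For a finite ensemble $\{p_x,\tau_x\}$ with average $\sigma$, the Holevo information is $\chi=S(\sigma)-\sum_xp_xS(\tau_x)=\sum_xp_xD(\tau_x\|\sigma)$. The accessible information $\Iacc$ is the supremum over POVMs of the mutual information between $x$ and the outcome. The pair $(\N,\N')$ has an \emph{information gap} if~\eqref{eq:gap} holds for some $m$ and some finite ensemble $\mathcal E$ of $m$-site input states.
\end{definition}

\begin{definition}[Testing problem]
A testing problem consists of a null state $\omega$ and a finite family $\{\rho_\kappa\}_{\kappa\in K}$ on $n$ sites. With equal probability, the unknown state is $\omega$, or it is $\rho_\kappa$ for a uniformly random \emph{key} $\kappa$. The same state is used for every copy. A learner \emph{solves} the problem if it identifies the case with probability at least $2/3$.
\end{definition}

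\begin{definition}[$(t,q)$-learner]
A $(t,q)$-learner has $q$ qubits of memory and unlimited classical memory and computation. In each round it receives $t$ fresh noisy copies and applies an arbitrary instrument to them and its memory, chosen according to earlier outcomes. It records the outcome and keeps only $q$ qubits. After the last round it may measure its memory. A conventional learner is a $(1,0)$-learner.
\end{definition}

\section{Preliminaries}\label{app:prelim}

\subsection{Standard facts}

We use the inequalities of Hoeffding, Chernoff and Pinsker, and the gentle measurement bound $\|\tau-\Pi\tau\Pi\|_1\leq2\sqrt{\tr(\one-\Pi)\tau}$. We also use the following.

\begin{fact}[\cite{Hol,Dav}; see also \cite{Rus}]\label{fact:holevo}
The supremum defining $\Iacc$ is attained, and $\Iacc\leq\chi$. The inequality is strict if two states of positive probability in the ensemble do not commute.
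\end{fact}

\begin{fact}[{\cite[Theorems 4.1.1 and 5.1.1]{Tro}}]\label{fact:matrix}
For fixed Hermitian $d\times d$ matrices $Z_j$ and independent uniform signs $\epsilon_j$, we have $\E\|\sum_j\epsilon_jZ_j\|\leq(2\ln(2d)\|\sum_jZ_j^2\|)^{1/2}$. For independent random matrices $0\preceq Y_j\preceq B\one$, we have $\E\|\sum_jY_j\|\leq(e-1)\|\sum_j\E Y_j\|+B\ln d$.
\end{fact}

\begin{fact}[{\cite[Lemmas 26.2 and 26.9]{SB}}]\label{fact:rad}
For i.i.d.\ $\kappa_1,\dots,\kappa_J$ and a bounded class of real functions $g$,
\[
\E\sup_g\Big(\frac1J\sum_j|g(\kappa_j)|-\E_\kappa|g(\kappa)|\Big)\leq\frac2J\,\E\sup_g\sum_j\epsilon_jg(\kappa_j).
\]
\end{fact}

\subsection{Lower bounds from leakage}

For a state $\Sigma$ and a random state $\Theta_\kappa$, define the \emph{leakage}
\[
\Leak(\Theta_\kappa;\Sigma)=\sup_{\{F_y\}}\ \E_\kappa\sum_y\big|\tr F_y(\Theta_\kappa-\Sigma)\big|,
\]
where the supremum is over POVMs that do not depend on $\kappa$.

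\begin{lemma}\label{lem:hybrid}
Suppose that the input to one round of a $(t,q)$-learner is $\Sigma$ in the null case and $\Theta_\kappa$ for key $\kappa$. To solve the testing problem, the learner needs at least $\frac23\,4^{-q}/\Leak(\Theta_\kappa;\Sigma)$ rounds.
\end{lemma}

\begin{proof}
Consider $T$ rounds. In hybrid $j$, the first $j$ inputs are $\Sigma$ and the rest are $\Theta_\kappa$. Hybrids $j-1$ and $j$ differ only in round $j$, and before that round the transcript and memory are independent of $\kappa$. Condition on this transcript. Let $Z_{\kappa,y}$ be the difference between the two unnormalized memory states after round $j$ gives outcome $y$.

Expanding in the $4^q$ Pauli operators gives $\|Z_{\kappa,y}\|_1\leq\sum_P|\tr PZ_{\kappa,y}|$. Running round $j$ and then measuring $P$ is a POVM on the input, so $\E_\kappa\sum_y|\tr PZ_{\kappa,y}|\leq\Leak$. For each $\kappa$, the remaining rounds apply the same channel in both hybrids and cannot increase the trace norm. Summing over $j$, the acceptance probabilities in the two cases differ by at most $\frac12T4^q\Leak$. Success requires a difference of $1/3$.
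\end{proof}

\section{The Zero--One Law}\label{app:law}

\begin{theorem}[Formal version of Theorem~\ref{thm:law}]\label{thm:lawformal}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $(\N,\N')$ has an information gap. There are constants $r$ and $c>0$ and, for all large $n$, a testing problem with $\ln|K|=O(n)$ and the following properties. One measurement of $r$ copies received through $\N$ has error at most $e^{-cn}$. Every $(1,q)$-learner that solves the problem through $\N'$ uses at least $4^{-q}e^{cn}$ copies.
\item[(b)] Suppose $(\N,\N')$ has no information gap. Let $\{\rho_\kappa\}_{\kappa\in K}$ be any finite family on $n$ sites, let $\sigma_\kappa=\N^{\otimes n}(\rho_\kappa)$, and fix $T\geq1$ and $\varepsilon>0$. A conventional learner with $\lceil T\ln|K|/\varepsilon^2\rceil$ copies received through $\N'$ can output a description of a state $\hat\sigma$ such that, for every $\kappa$,
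\[
\E\,\tfrac12\big\|\sigma_\kappa^{\otimes T}-\hat\sigma^{\otimes T}\big\|_1\leq\varepsilon.
\]
It can therefore sample the output of any $T$-copy quantum learner to total variation distance $\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{The hard family}\label{app:family}

Take an ensemble satisfying~\eqref{eq:gap}. We regard its $m$ sites as one site and put any leftover sites in a fixed state, which only changes constants. Both sides of~\eqref{eq:gap} are continuous in the probabilities. After rounding these to dyadic rationals and repeating states, we may assume the ensemble is uniform on $\{\rho_x\}_{x\in\{0,1\}^b}$. Put $\tau_x=\N(\rho_x)$ and $\tau'_x=\N'(\rho_x)$, with averages $\sigma$ and $\sigma'$. Choose $R$ with
\[
\Iacc(\{\tau'_x\})<R<\chi(\{\tau_x\})=:\chi,\qquad\text{and set }\gamma=\chi-R>0.
\]

Identify strings $\mathbf x=(x_1,\dots,x_n)$ with elements of the field $\F=\F_{2^{bn}}$, and write $\rho_{\mathbf x}=\bigotimes_i\rho_{x_i}$, and similarly $\tau_{\mathbf x}$ and $\tau'_{\mathbf x}$. Let $L$ be the power of two with $e^{Rn}\leq L<2e^{Rn}$. Since $R<b\ln2$, for large $n$ we can fix distinct points $z_1,\dots,z_L\in\F$, say the first $L$ binary strings. For a fixed $t\geq1$, a key is a polynomial $f$ over $\F$ of degree at most $t$, and
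\begin{equation}\label{eq:family}
\omega=\big(\E_x\rho_x\big)^{\otimes n},\qquad\rho_f=\frac1L\sum_{l=1}^L\rho_{f(z_l)}.
\end{equation}
Let $\sigma_f$ and $\sigma'_f$ be the images of $\rho_f$ under the two noise channels. For uniform $f$, the values $f(z_l)$ are uniform and $(t+1)$-wise independent.

\subsection{Intractability without joint measurements}

We first express the bound on accessible information in a form that tensorizes.

\begin{lemma}\label{lem:cert}
There are $\alpha\in(1,2]$ and a one-site operator $\Gamma\succeq0$ with $\tr\Gamma<e^{(1-1/\alpha)R}$ such that
\begin{equation}\label{eq:cert}
\big(\E_x(\tr F\tau'_x)^\alpha\big)^{1/\alpha}\leq\tr F\Gamma\qquad\text{for all }F\succeq0.
\end{equation}
\end{lemma}

\begin{proof}
We may work on the support of $\sigma'$. By homogeneity it suffices to consider $F$ in the compact convex set $\mathcal F=\{F\succeq0:\tr F\sigma'=1\}$. Put $u_F(x)=\tr F\tau'_x$ and $h(F)=\E_xu_F\ln u_F$. Then $\E_xu_F=1$ and $0\leq u_F\leq2^b$.

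A POVM is the same as a convex decomposition $\one=\sum_yw_yF_y$ with $F_y\in\mathcal F$, and its mutual information is $\sum_yw_yh(F_y)$. So the concave envelope of $h$ takes the value $\Iacc$ at $\one$. This point is in the relative interior of $\mathcal F$, so the envelope has a supporting affine function there. On the hyperplane $\tr F\sigma'=1$, every affine function is the restriction of a linear one. Hence there is a Hermitian $H$ with $\tr H=\Iacc$ and $h(F)\leq\tr FH$ on $\mathcal F$.

Let $\alpha=1+s$ with $0<s\leq1$. Since $u\ln^2u$ is bounded on $[0,2^b]$, Taylor's theorem gives $\E_xu_F^\alpha\leq1+sh(F)+Cs^2$, with $C$ depending only on $b$. Also $(\E_xu_F^\alpha)^{1/\alpha}\leq\E_xu_F^\alpha$, because the latter is at least $1$. Thus~\eqref{eq:cert} holds with $\Gamma=(1+Cs^2)\sigma'+sH$, and~\eqref{eq:cert} itself forces $\Gamma\succeq0$. Finally, $\tr\Gamma=1+s\Iacc+Cs^2<e^{sR/(1+s)}$ for small $s$.
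\end{proof}

\begin{lemma}\label{lem:hide}
If $\alpha\in(1,2]$ and $\Gamma\succeq0$ satisfy~\eqref{eq:cert}, then for uniform $f$,
\[
\Leak\big(\sigma_f'^{\otimes t};\sigma'^{\otimes nt}\big)\leq3t\,L^{1/\alpha-1}(\tr\Gamma)^n+\frac{2t(t-1)}L.
\]
By Lemma~\ref{lem:cert}, this leakage is exponentially small.
\end{lemma}

\begin{proof}
We first show that for every $F\succeq0$ on $n$ sites,
\begin{equation}\label{eq:tensor}
\big(\E_{\mathbf x}(\tr F\tau'_{\mathbf x})^\alpha\big)^{1/\alpha}\leq\tr F\Gamma^{\otimes n}.
\end{equation}
Fix $x_1,\dots,x_{n-1}$. Contracting $F$ with the corresponding states leaves a positive operator on the last site, so~\eqref{eq:cert} gives
\[
\E_{x_n}(\tr F\tau'_{\mathbf x})^\alpha\leq\big(\tr F(\tau'_{x_1}\otimes\dots\otimes\tau'_{x_{n-1}}\otimes\Gamma)\big)^\alpha.
\]
Contracting $F$ with $\Gamma$ on the last site leaves a positive operator on $n-1$ sites, and~\eqref{eq:tensor} follows by induction.

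Next, take at most $L$ pairwise independent copies $Z_l$ of a nonnegative variable $Z$, and put $z=(\E Z^\alpha)^{1/\alpha}$. Split each $Z_l$ according to whether it exceeds $a=L^{1/\alpha}z$. The lower part has second moment at most $a^{2-\alpha}z^\alpha$, and the upper part has mean at most $a^{1-\alpha}z^\alpha$. Therefore
\[
\E\Big|\frac1L\sum_l(Z_l-\E Z)\Big|\leq\sqrt{a^{2-\alpha}z^\alpha/L}+2a^{1-\alpha}z^\alpha=3L^{1/\alpha-1}z.
\]
Apply this with $Z=\tr F_y\tau'_{\mathbf x}$, use~\eqref{eq:tensor}, and sum over a POVM. For at most $L$ pairwise independent uniform strings $\mathbf x_l$, we obtain
\begin{equation}\label{eq:cover}
\E\sum_y\Big|\frac1L\sum_l\tr F_y(\tau'_{\mathbf x_l}-\sigma'^{\otimes n})\Big|\leq3L^{1/\alpha-1}(\tr\Gamma)^n.
\end{equation}

Finally, with $\Sigma=\sigma'^{\otimes n}$, write
\[
\sigma_f'^{\otimes t}-\Sigma^{\otimes t}=\sum_{j=1}^t\sigma_f'^{\otimes(j-1)}\otimes(\sigma'_f-\Sigma)\otimes\Sigma^{\otimes(t-j)}.
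\]
In term $j$, the first $j-1$ factors are an average over indices $l_1,\dots,l_{j-1}$. By convexity we may fix these indices, and then condition on the values of $f$ at the corresponding points. All factors other than the $j$th are now fixed states and can be absorbed into the POVM. In the $j$th factor, the at most $t-1$ conditioned points contribute trace norm at most $2(t-1)/L$. The other values of $f$ remain uniform and pairwise independent, so~\eqref{eq:cover} bounds their contribution. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Detection using joint measurements}

\begin{lemma}\label{lem:test}
Fix $r$ and $\delta<r\gamma$. There are numbers $e_f\geq0$, with $\E_fe_f$ exponentially small, such that the following holds. For every collection $K$ of at most $e^{\delta n}$ keys there is a projector $Q$ for which $\tr Q\sigma^{\otimes nr}$ is exponentially small and $\tr Q\sigma_f^{\otimes r}\geq1-re_f$ for all $f\in K$.
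\end{lemma}

\begin{proof}
Put $S=S(\sigma)$ and $\bar S=\E_xS(\tau_x)=S-\chi$. Choose $\zeta>0$ with $\delta+2r\zeta<r\gamma$. Let $\Pi_{\mathbf x}$ project onto the eigenvalues of $\tau_{\mathbf x}$ that are at least $e^{-n(\bar S+\zeta)}$. Its rank is at most $e^{n(\bar S+\zeta)}$. If $\mathbf x$ is uniform and an eigenvalue is drawn from the spectrum of $\tau_{\mathbf x}$ with probability equal to its value, its negative logarithm is a sum of $n$ bounded i.i.d.\ variables of mean $\bar S$. So $\E_{\mathbf x}\tr(\one-\Pi_{\mathbf x})\tau_{\mathbf x}$ is exponentially small.

Let $Q_f$ project onto the span of the ranges of the $\Pi_{f(z_l)}$, and put $e_f=1-\tr Q_f\sigma_f$. Then $\E_fe_f$ is exponentially small and $\operatorname{rank}Q_f\leq2e^{n(S-\gamma+\zeta)}$. Let $Q$ project onto the span of the ranges of $Q_f^{\otimes r}$ for $f\in K$. Since $Q\succeq Q_f^{\otimes r}$, we have $\tr Q\sigma_f^{\otimes r}\geq1-re_f$.

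By Hoeffding's inequality, the eigenvalues of $\sigma^{\otimes nr}$ above $e^{-nr(S-\zeta)}$ have exponentially small total weight. The others contribute to $\tr Q\sigma^{\otimes nr}$ at most
\[
\operatorname{rank}(Q)\,e^{-nr(S-\zeta)}\leq2^re^{n(\delta-r\gamma+2r\zeta)},
\]
which is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lawformal}(a)]
Use~\eqref{eq:family} with $t=1$ and all $2^{2bn}$ keys. Lemma~\ref{lem:test} gives the test for any $r>2b\ln2/\gamma$. Lemmas~\ref{lem:hide} and~\ref{lem:hybrid} give the lower bound.
\end{proof}

\begin{example}[Depolarizing noise]\label{ex:tetra}
Let $\N=\N'=\D_\lambda$ and $\eta=1-\lambda>0$. Take $b=2$ and four pure states whose Bloch vectors form a regular tetrahedron. These vectors have mean zero and second-moment matrix $\one/3$. Hence~\eqref{eq:cert} holds with $\alpha=2$ and $\Gamma=\sqrt{1+\eta^2/3}\,\one/2$. Pinsker's inequality gives $\chi\geq\eta^2/2$. With $R=5\eta^2/12$ and $t=1$, the leakage is at most $3e^{-\eta^2n/24}$ and $\gamma\geq\eta^2/12$. Conventional learners therefore need $\frac29e^{\eta^2n/24}$ copies. Since $\ln16<34/12$, a joint measurement of $\lceil34/\eta^2\rceil$ copies suffices for large $n$.
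\end{example}

\subsection{Simulation in the absence of a gap}

\begin{proof}[Proof of Theorem~\ref{thm:lawformal}(b)]
Assume $|K|\geq2$ and put $J=\lceil T\ln|K|/\varepsilon^2\rceil$. First let $\kappa$ be drawn from a known prior. Before round $j$, let $\pi_j$ be the posterior given the outcomes $Y_{<j}$, and put $\hat\sigma_j=\sum_\kappa\pi_j(\kappa)\sigma_\kappa$. The learner applies a POVM attaining the accessible information of $\{\pi_j(\kappa),\N'^{\otimes n}(\rho_\kappa)\}$. As there is no gap, this is at least the Holevo information of $\{\pi_j(\kappa),\sigma_\kappa\}$. By the chain rule,
\[
\sum_{j=1}^J\E\,D(\sigma_\kappa\|\hat\sigma_j)\leq\sum_{j=1}^JI(\kappa;Y_j\mid Y_{<j})\leq\ln|K|.
\]
The learner outputs $\hat\sigma=\hat\sigma_j$ for a uniform $j$. Additivity of relative entropy and the inequalities of Pinsker and Jensen give
\[
\E\,\tfrac12\|\sigma_\kappa^{\otimes T}-\hat\sigma^{\otimes T}\|_1\leq\sqrt{T\ln|K|/(2J)}\leq\varepsilon/\sqrt2.
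\]
The vectors of expected losses, indexed by $\kappa$, that randomized learners can achieve form a convex subset of $[0,1]^K$. If this set missed $(-\infty,\varepsilon]^K$, a separating hyperplane would give a prior under which every learner has loss at least $\varepsilon$. We have just ruled this out.
\end{proof}

\section{Advantage at Every Noise Rate}\label{app:all}

\begin{theorem}[Formal version of Theorem~\ref{thm:all}]\label{thm:allformal}
Let $\N'=\N$. If all outputs of $\N$ commute, every measurement of $T$ noisy copies is simulated exactly by single-site measurements of those copies. Otherwise, for every $t\geq1$ there is $c>0$ such that for all large $n$ there is a testing problem with the following properties.
\begin{enumerate}
\item Its states are efficiently samplable mixtures of product states, and $\ln|K|=O(n)$.
\item One measurement of $t+1$ noisy copies has error at most $e^{-cn}$, in the null case and for every key.
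\item Every $(t,q)$-learner that solves the problem uses at least $4^{-q}e^{cn}$ rounds.
\end{enumerate}
\end{theorem}

We need two lemmas, which are proved in Appendix~\ref{app:deferred}. The first bounds how far $\sigma_f$ can exceed the null state. The second shows that this bound controls how many keys are needed.

\begin{lemma}\label{lem:smooth}
For the family~\eqref{eq:family} and any $\zeta>0$, there are operators $0\preceq\tilde\sigma_f\preceq e^{n(\gamma+3\zeta)}\sigma^{\otimes n}$ of trace at most one such that $\E_f\|\sigma_f-\tilde\sigma_f\|_1$ is exponentially small.
\end{lemma}

\begin{lemma}[Subsampling the keys]\label{lem:sub}
Let $\Sigma$ and $\Theta_\kappa$ be states in dimension $d$, with $\kappa$ random. Suppose there are operators $0\preceq\tilde\Theta_\kappa\preceq B\Sigma$ of trace at most one, where $B\geq1$ and $\E\|\Theta_\kappa-\tilde\Theta_\kappa\|_1\leq\xi$. Draw $J\geq B\ln(2d)$ independent keys, and let $\Leak_J$ be the leakage for a key chosen uniformly from this sample. Then
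\[
\E\Leak_J\leq\Leak(\Theta_\kappa;\Sigma)+2\xi+16\sqrt{B\ln(2d)/J}.
\]
\end{lemma}

Note that the POVM in the definition of $\Leak_J$ may depend on the sample.

\begin{proof}[Proof of Theorem~\ref{thm:allformal}]
If the outputs commute, they are diagonal in a common basis. Then $\N^{\otimes n}(\rho)$ is diagonal in the product basis for every $\rho$, and measuring in that basis loses nothing.

Otherwise, choose $\rho_0,\rho_1$ with noncommuting outputs. By Fact~\ref{fact:holevo}, their uniform ensemble satisfies~\eqref{eq:gap} with $m=1$. Use the family~\eqref{eq:family} with polynomials of degree at most $t$, and draw
\[
J=\big\lfloor e^{n(t+1/2)\gamma}\big\rfloor
\]
independent keys. Take $\zeta=\gamma/(12t)$ in Lemma~\ref{lem:smooth}. Apply Lemma~\ref{lem:sub} with $\Sigma=\sigma^{\otimes nt}$, $\Theta_f=\sigma_f^{\otimes t}$, $\tilde\Theta_f=\tilde\sigma_f^{\otimes t}$ and $B=e^{n(t+1/4)\gamma}$. Here $\xi=t\,\E_f\|\sigma_f-\tilde\sigma_f\|_1$ is exponentially small and $\ln(2d)=O(n)$. Together with Lemma~\ref{lem:hide}, this shows that $\E\Leak_J$ is exponentially small.

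Now apply Lemma~\ref{lem:test} with $r=t+1$ and $\delta=(t+1/2)\gamma$. The sample average of $e_f$ has exponentially small expectation. By Markov's inequality, for some sample both $\Leak_J$ and this average are exponentially small. Discard the keys for which $e_f$ exceeds twice the average. At least half of the keys remain, so the leakage at most doubles. Let $K$ consist of the remaining keys. Lemma~\ref{lem:test} gives item 2 and Lemma~\ref{lem:hybrid} gives item 3. Item 1 is immediate from~\eqref{eq:family}.
\end{proof}

\begin{remark}[Shadow tomography]\label{rem:shadow}
The projectors $Q_f$ from Lemma~\ref{lem:test}, for $f\in K$, form a list of $2^{O(n)}$ observables. Each has exponentially small expectation in $\sigma^{\otimes n}$, by the same rank bound, and $Q_f$ has expectation close to one in $\sigma_f$. Estimating all of them to accuracy $1/3$ thus solves the testing problem, and requires $2^{\Omega(n)}$ single copies even when the state is promised to be an output of $\N^{\otimes n}$. With joint measurements, $\mathrm{poly}(n)$ copies suffice for every state~\cite{BO}.
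\end{remark}

\section{A Threshold for Depolarizing Noise}\label{app:thr}

Write $\eta=1-\lambda$ and $\eta'=1-\lambda'$, and let $P_1,P_2,P_3$ be the Pauli matrices.

\begin{theorem}[Formal version of Theorem~\ref{thm:thr}]\label{thm:thrformal}
The pair $(\D_\lambda,\D_{\lambda'})$ has an information gap whenever $3\eta^2>\eta'^2$. The set of $\lambda\in[0,1]$ for which $(\D_\lambda,\id)$ has a gap is an interval $[0,\lambda_\star)$ with $1-1/\sqrt3<\lambda_\star\leq(7-\sqrt{13})/6$.
\end{theorem}

\subsection{Gaps from Fisher information}

For a state $\sigma\succ0$ with eigenvalues $s_i$, put $G_\sigma(Y)=\sum_{i,j}2|Y_{ij}|^2/(s_i+s_j)$, with matrix entries taken in an eigenbasis of $\sigma$.

\begin{lemma}\label{lem:fisher}
Let $\mathcal M=\N^{\otimes m}$ and $\mathcal M'=\N'^{\otimes m}$. Let $\omega\succ0$ be a state with $\mathcal M(\omega)\succ0$, and let $X_1,\dots,X_J$ be traceless operators. Then $(\N,\N')$ has an information gap if
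\begin{equation}\label{eq:fisher}
\sum_jG_{\mathcal M(\omega)}\big(\mathcal M(X_j)\big)>\sup_{\{F_y\}}\sum_{j,y}\frac{|\tr F_y\mathcal M'(X_j)|^2}{\tr F_y\mathcal M'(\omega)}.
\end{equation}
\end{lemma}

\begin{proof}
Writing $X_j=X'_j+iX''_j$ with $X'_j,X''_j$ Hermitian, and replacing $X_j$ by these two operators, preserves both sides. So assume each $X_j$ is Hermitian, and consider the uniform ensemble $\{\omega\pm aX_j\}$ for small $a>0$. For traceless Hermitian $Y$,
\[
D(\sigma+aY\|\sigma)=\frac{a^2}2\sum_{i,j}|Y_{ij}|^2\,\frac{\ln s_i-\ln s_j}{s_i-s_j}+O(a^3)\geq\frac{a^2}2G_\sigma(Y)-O(a^3),
\]
where the quotient means $1/s_i$ if $s_i=s_j$. The inequality holds because the logarithmic mean is at most the arithmetic mean. Thus the Holevo information is at least $a^2/(2J)$ times the left side of~\eqref{eq:fisher}, up to $O(a^3)$. The classical version of this expansion bounds the accessible information by $a^2/(2J)$ times the right side, up to $O(a^3)$. That remainder is uniform over POVMs, since $\omega\succ0$ makes the ratios $\tr F\mathcal M'(X_j)/\tr F\mathcal M'(\omega)$ uniformly bounded.
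\end{proof}

\subsection{Simulation by classical shadows}

\begin{lemma}\label{lem:shadow}
Suppose $1-\eta-3\eta^2\geq0$. Measure each qubit of an $N$-qubit state $\rho$ with the POVM $F_v=(\one+v\cdot P)/6$, where $v\in\{\pm e_1,\pm e_2,\pm e_3\}$. For Hermitian $O$, define
\[
\hat o=\tr\Big[O\bigotimes_{i=1}^N\frac{\one+3\eta\,v_i\cdot P}2\Big].
\]
Then $\E\hat o=\tr O\D_\lambda^{\otimes N}(\rho)$ and $\E\hat o^2\leq\tr O^2\D_\lambda^{\otimes N}(\rho)$.
\end{lemma}

\begin{proof}
Separate the first qubit by writing $O=\one\otimes O_0+W$ with $W=\sum_{i=1}^3P_i\otimes O_i$. Contracting that qubit in the definition of $\hat o$ leaves the Hermitian operator $O_v=O_0+3\eta\sum_iv^{(i)}O_i$, where $v^{(i)}$ are the components of the first outcome. Put $V=\one\otimes\sum_{i=1}^3O_i^2$ and $C=\one\otimes O_0^2+\eta\sum_iP_i\otimes(O_0O_i+O_iO_0)$. Direct expansion gives
\begin{gather*}
\sum_vF_v\otimes O_v=(\D_\lambda\otimes\id)(O),\qquad\sum_vF_v\otimes O_v^2=C+3\eta^2V,\\
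(\D_\lambda\otimes\id)(O^2)=C+(1-\eta)V+\eta W^2.
\end{gather*}
The last two expressions differ by $(1-\eta-3\eta^2)V+\eta W^2\succeq0$. Apply the positive map $\id\otimes\D_\lambda^{\otimes(N-1)}$ to this inequality and use induction for each $O_v$. Since $\D_\lambda$ is self-adjoint, taking the trace against $\rho$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thrformal}]
In Lemma~\ref{lem:fisher}, take one qubit, $\omega=\one/2$ and $X_j=P_j/2$. The left side of~\eqref{eq:fisher} is $3\eta^2$. The right side is at most $\eta'^2$, because Bloch vectors have length at most one. This proves the first claim.

Now let $\N'=\id$. By data processing, a gap at $\lambda$ implies a gap at every smaller rate. By continuity of $\chi$, it implies a gap at slightly larger rates. There is a gap at $0$ and none at $1$, so the set in question is an interval $[0,\lambda_\star)$.

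\emph{Lower bound.} We exhibit a gap at $\eta^2=1/3$. Take two qubits and the diagonal state $\omega$ with entries $\omega_x=(1+\theta(-1)^{x_1+x_2})/4$, where $|\theta|<1$. For $x\in\{0,1\}^2$, let $W_x=\sqrt{\omega_x}\,\ket x\bra{00}$ and $X_x=W_x-\tr(W_x)\,\omega$. Replacing $X_x$ by $W_x$ adds $\omega_{00}$ to both sides of~\eqref{eq:fisher}, so we compare the two sides for the operators $W_x$. Using $F\omega F\preceq\tr(F\omega)F$, the sum on the right is
\[
\sum_y\frac{\bra{00}F_y\omega F_y\ket{00}}{\tr F_y\omega}\leq\sum_y\bra{00}F_y\ket{00}=1.
\]
For the left side, the noise replaces $\theta$ by $\theta\eta^2$ in $\omega$. It sends $\ket1\bra0$ to $\eta\ket1\bra0$ and $\ket0\bra0$ to $\operatorname{diag}(1+\eta,1-\eta)/2$. With $A=(1+\eta^2)/2$, the terms $x=00$, $x\in\{01,10\}$ and $x=11$ add up to
\[
\frac{(1+\theta)(A^2-\theta\eta^4)}{1-\theta^2\eta^4}+2(1-\theta)\eta^2A+\frac{(1+\theta)\eta^4}{1+\theta\eta^2}.
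\]
At $\eta^2=1/3$ this is $1-\theta/27+O(\theta^2)$, which exceeds $1$ for small negative $\theta$.

\emph{Upper bound.} The hypothesis of Lemma~\ref{lem:shadow} is equivalent to $\lambda\geq(7-\sqrt{13})/6$. Apply the lemma to $\rho^{\otimes T}$ and the accepting operator $0\preceq O\preceq\one$ of any $T$-copy test. The estimator is unbiased and has variance at most one. So $O(T/\varepsilon^2)$ noiseless copies, measured one qubit at a time, estimate the acceptance probability to accuracy $\varepsilon$ with probability $0.9$, for every $\rho$. This is incompatible with Theorem~\ref{thm:lawformal}(a), so there is no gap.
\end{proof}

\section{Polynomial-Time Protocols}\label{app:eff}

\begin{theorem}[Formal version of Theorem~\ref{thm:eff}]\label{thm:effformal}
In each case below there is $c>0$ and, for all large $n$, a testing problem on $n$ qubits that a polynomial-size quantum circuit solves through $\N$ with error $o(1)$.
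\begin{enumerate}
\item[(a)] If $\N$ is qubit erasure or amplitude damping of rate $\lambda<1$, the circuit uses $O(1)$ copies, and noiseless $(1,q)$-learners need $4^{-q}e^{cn}$ copies.
\item[(b)] If $\N=\D_\lambda$ with $\lambda\leq0.35$, the circuit uses at most $n$ copies, and noiseless $(1,q)$-learners need $4^{-q}e^{n^c}$ copies.
\end{enumerate}
\end{theorem}

The codes used below are obtained by random choice. They are part of the public specification of the problem and are built into the circuit.

\subsection{Learning through a heralded link}

\begin{definition}[Link]
A \emph{$(k,p,\varepsilon)$-link} on $m$ sites consists of an encoding of $k$ qubits into $m$ sites and a decoding instrument for the output of $\N^{\otimes m}$. The decoder declares success with probability $p$, whatever the input. Conditioned on success, the overall map is a mixture of channels in which the identity has weight at least $1-\varepsilon$.
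\end{definition}

\begin{lemma}\label{lem:link}
Suppose there is a $(k,p,\varepsilon)$-link on $m$ sites with $p2^k\geq400$, and let $\ell$ be a multiple of $4$. There is a testing problem on $\ell m$ sites whose noiseless single-copy leakage is at most $2e^{-p\ell/400}$. It can be solved from $T=\lceil64k/p\rceil$ noisy copies with error at most $16k\ell\varepsilon+e^{-3\ell}+2^{-k\ell}$, using $T\ell$ calls to the decoder and $\mathrm{poly}(k,\ell,T)$ further operations.
\end{lemma}

\begin{proof}
\emph{The states.} For $v\in\F_2^{2k}$, let $P_v$ be the corresponding Hermitian Pauli operator. Put $r=\lfloor p\ell/65\rfloor$ and fix a matrix $G\in\F_2^{r\times\ell}$. A key consists of uniform nonzero vectors $v_1,\dots,v_\ell\in\F_2^{2k}$ and uniform bits $b_1,\dots,b_\ell$. The logical null state is maximally mixed, and the logical alternative is
\[
\rho_{v,b}=\E_{y\in\F_2^r}\bigotimes_{i=1}^\ell\frac{\one+(-1)^{(G^{\mathsf T}y)_i+b_i}P_{v_i}}{2^k}=2^{-k\ell}\sum_{h:\,Gh=0}(-1)^{b\cdot h}\bigotimes_{i=1}^\ell P_{v_i}^{h_i}.
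\]
The physical states are obtained by encoding each of the $\ell$ blocks.

\emph{Leakage.} A physical POVM pulls back to a logical one with elements $2^{k\ell}w_j\phi_j$, where the $\phi_j$ are states and $\sum_jw_j=1$. The squared Pauli expectations of a state on $N$ qubits sum to at most $2^N$. Averaging over $b$ removes cross terms, so for every state $\phi$,
\[
\E_{v,b}\big(2^{k\ell}\tr\phi\rho_{v,b}-1\big)^2\leq\sum_{h\neq0:\,Gh=0}\vartheta^{|h|},\qquad\vartheta=\frac{2^k}{4^k-1}\leq\frac p{200}.
\]
For uniform $G$, the sum has expectation at most $2^{-r}(1+\vartheta)^\ell\leq2e^{-p\ell/200}$. Fix $G$ for which the sum is at most this value. Cauchy--Schwarz then gives the claimed leakage.

\emph{The algorithm.} Decode every block of every copy. Call a position \emph{good} if decoding succeeds there in at least $32k$ copies. By the Chernoff bound, each position is bad with probability at most $e^{-8}$, independently. So at least $\ell/2$ positions are good, except with probability $2^\ell e^{-4\ell}\leq e^{-3\ell}$. Select $\ell/2$ good positions. At each of them, form $16k$ disjoint pairs of successful copies and measure each pair of decoded blocks in the Bell basis.

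A Bell outcome $s\in\F_2^{2k}$ assigns to $P_v\otimes P_v$ the eigenvalue $(-1)^{\langle s,v\rangle+v^x\cdot v^z}$, where $v=(v^x,v^z)$ and $\langle\cdot,\cdot\rangle$ is the symplectic form. Introduce unknowns $\hat v_i\in\F_2^{2k}$ and $\hat e_i\in\F_2$ for each selected position, and $\hat y_a\in\F_2^r$ for each copy. An outcome $s$ from copies $a,a'$ at position $i$ gives the linear equation
\[
\langle s,\hat v_i\rangle+\hat e_i=(G^{\mathsf T}\hat y_a)_i+(G^{\mathsf T}\hat y_{a'})_i.
\]
Compute the solution space by Gaussian elimination. Report the alternative if none of the $\hat v_i$ vanishes on the whole solution space.

\emph{Correctness.} The pattern of successes is independent of the state. Except with probability $16k\ell\varepsilon$, all $16k\ell$ measured blocks went through the identity channel, and we assume this from now on. In the alternative case, the true vectors $v_i$, the bits $v_i^x\cdot v_i^z$ and the strings $y_a$ used in each copy solve the system. The algorithm therefore answers correctly.

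In the null case the Bell outcomes are independent and uniform. If the algorithm errs, a random solution has $\hat v_i\neq0$ with probability at least $1/2$ for each selected $i$. Some solution then has at least $\ell/4$ nonzero vectors $\hat v_i$. A fixed assignment with this property satisfies the equations with probability at most $2^{-16k\cdot\ell/4}=2^{-4k\ell}$. Since $T\leq65k/p$, there are at most $(2k+1)\ell/2+rT\leq5k\ell/2$ binary unknowns. A union bound gives error at most $2^{-k\ell}$.
\end{proof}

\subsection{Constructing the links}

\begin{proof}[Proof of Theorem~\ref{thm:effformal}(a)]
Put $\eta=1-\lambda$ and fix $k$ with $2^k\geq1600/\eta$. For amplitude damping, encode $\ket j$ as a single excitation on the $j$th of $2^k$ qubits. Declare success if the excitation is still present. This is a $(k,\eta,0)$-link.

For erasure we use the encoding of~\cite{CXC}. Take $2^k$ groups of $g$ qubits, and encode $\ket j$ as one excitation spread uniformly over group $j$. Suppose $g_j$ qubits of group $j$ survive, and let $\ket{W_j}$ be the normalized uniform excitation on them. The output is a mixture of the vacuum and a branch with Kraus operator $\sum_j\sqrt{g_j/g}\,\ket{W_j}\bra j$. For a large constant $g$, with probability at least $1/2$ all $g_j$ are at least $\eta g/2$. In that event, use the contraction $\sum_j\sqrt{\eta g/(2g_j)}\,\ket j\bra{W_j}$ as the Kraus operator for success, and otherwise declare failure. The product of the two operators is $\sqrt{\eta/2}\,\one$. This gives a $(k,p,0)$-link with $p\geq\eta/4$.

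In both cases $m,k,p$ are constants. Apply Lemma~\ref{lem:link} with $\ell=4\lfloor n/(4m)\rfloor$, and put the leftover qubits in a fixed state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effformal}(b)]
Entropies in this proof are in bits. The channel applies a Pauli error with distribution $\mu=(1-3\lambda/4,\lambda/4,\lambda/4,\lambda/4)$. Put
\[
Z=\sum_i\mu_i^{3/2},\qquad\nu_i=\mu_i^{3/2}/Z,\qquad\beta=1+2\log_2Z.
\]
The quantity $Z$ decreases with $\lambda$, and at $\lambda=0.35$ it exceeds $0.71>2^{-1/2}$. Hence $\beta>0$. Substituting the definition of $\nu$ gives
\[
H(\nu)+3D(\nu\|\mu)=-2\log_2Z=1-\beta.
\]
Let $\mathcal T$ be the set of $m$-qubit Pauli errors whose empirical distribution is $\nu$, rounded to multiples of $1/m$. Then $|\mathcal T|=2^{mH(\nu)+o(m)}$, and $\mathcal T$ has probability $p_0=2^{-mD(\nu\|\mu)+o(m)}$. Set $k=\lceil\log_2(400/p_0)\rceil$, which is less than $m$ for large $m$.

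Encode with an $[[m,k]]$ stabilizer code. The decoder measures the syndrome. If some member of $\mathcal T$ has that syndrome, the decoder applies a fixed such member, undoes the encoding and declares success. The success probability $p$ is independent of the input and is at least $p_0$, so $p2^k\geq400$.

For a uniformly random code, two distinct errors share a syndrome with probability $(2^{m+k}-1)/(4^m-1)\leq2^{k-m}$. Hence for some code, the probability of declaring success with a correction different from the actual error is at most $|\mathcal T|2^{k-m}$. This code gives a $(k,p,\varepsilon)$-link with
\[
\frac\varepsilon p\leq\frac{|\mathcal T|\,2^{k-m}}{p^2}\leq\frac{800\,|\mathcal T|\,2^{-m}}{p_0^3}=2^{-\beta m+o(m)}.
\]

Apply Lemma~\ref{lem:link} with $\ell=4\lceil2^{\beta m/2}/p\rceil$. Then $k\ell\varepsilon\to0$, so the error is $o(1)$. Since $\beta/2+D(\nu\|\mu)\leq1/2$, we have $T\leq\ell m\leq2^m$ for large $m$. Given $n$, take $m=\lfloor\log_2n\rfloor$ and put the leftover qubits in a fixed state. Decoding by table lookup costs $2^{O(m)}=\mathrm{poly}(n)$ operations. The leakage is at most $2\exp(-2^{\beta m/2}/100)=\exp(-\Omega(n^{\beta/2}))$, and Lemma~\ref{lem:hybrid} gives the lower bound.
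\end{proof}

\section{Deferred Proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $S$ and $\bar S$ be as in Lemma~\ref{lem:test}, put $\Sigma=\sigma^{\otimes n}$, and work on the support of $\Sigma$. Let $\Pi$ project onto the eigenvalues of $\Sigma$ that are at least $e^{-n(S+\zeta)}$. Let $\tau^-_{\mathbf x}$ be the part of $\tau_{\mathbf x}$ with eigenvalues at most $e^{-n(\bar S-\zeta)}$, and put $\tilde\tau_{\mathbf x}=\Pi\tau^-_{\mathbf x}\Pi$. By gentle measurement and Jensen's inequality,
\[
\E\|\tau_{\mathbf x}-\tilde\tau_{\mathbf x}\|_1\leq2\sqrt{\tr(\one-\Pi)\Sigma}+\E\tr(\tau_{\mathbf x}-\tau^-_{\mathbf x}).
\]
Both terms are exponentially small by Hoeffding's inequality. Moreover,
\[
\tilde\tau_{\mathbf x}\preceq e^{-n(\bar S-\zeta)}\Pi\preceq e^{n(\chi+2\zeta)}\Sigma,\qquad\E\tilde\tau_{\mathbf x}\preceq\Pi\Sigma\Pi\preceq\Sigma.
\]
Thus $A_{\mathbf x}=\Sigma^{-1/2}\tilde\tau_{\mathbf x}\Sigma^{-1/2}$ satisfies $0\preceq A_{\mathbf x}\preceq e^{n(\chi+2\zeta)}\one$ and $\E A_{\mathbf x}\preceq\one$. Let $Y_f=\frac1L\sum_lA_{f(z_l)}$. Pairwise independence gives
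\[
\E Y_f^2\preceq\frac1L\E A_{\mathbf x}^2+(\E A_{\mathbf x})^2\preceq2e^{n(\gamma+2\zeta)}\one.
\]
Put $B_0=e^{n(\gamma+3\zeta)}$, let $Y_f^-$ be the part of $Y_f$ with eigenvalues at most $B_0$, and define $\tilde\sigma_f=\Sigma^{1/2}Y_f^-\Sigma^{1/2}$. Then $0\preceq\tilde\sigma_f\preceq B_0\Sigma$. The difference $\frac1L\sum_l\tilde\tau_{f(z_l)}-\tilde\sigma_f$ is positive, so $\tr\tilde\sigma_f\leq1$. The trace of this difference is at most $\tr(\Sigma Y_f^2)/B_0$, whose expectation is at most $2e^{-\zeta n}$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}

Replacing $\Theta_\kappa$ by $\tilde\Theta_\kappa$ changes each of $\Leak$ and $\E\Leak_J$ by at most $\xi$, so we work with $\tilde\Theta_\kappa$. Put $\Sigma_+=\Sigma+\E\tilde\Theta_\kappa$, which has trace at most $2$. With inverses taken on its support, define
\[
Y_\kappa=\Sigma_+^{-1/2}\tilde\Theta_\kappa\Sigma_+^{-1/2},\qquad Z_\kappa=Y_\kappa-\Sigma_+^{-1/2}\Sigma\,\Sigma_+^{-1/2}.
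\]
Then $0\preceq Y_\kappa\preceq B\one$, $\E Y_\kappa\preceq\one$ and $Z_\kappa^2\preceq2BY_\kappa+2\one$.

For any POVM, write $\Sigma_+^{1/2}F_y\Sigma_+^{1/2}=w_y\phi_y$, where the $\phi_y$ are states and $\sum_yw_y\leq2$. Then $\tr F_y(\tilde\Theta_\kappa-\Sigma)=w_y\tr\phi_yZ_\kappa$. It follows that $\Leak_J\leq\Leak+2U$, where
\[
U=\sup_{\phi\succeq0,\ \tr\phi\leq1}\Big(\frac1J\sum_j|\tr\phi Z_{\kappa_j}|-\E_\kappa|\tr\phi Z_\kappa|\Big)\geq0.
\]
By Fact~\ref{fact:matrix} and $J\geq B\ln(2d)$, we have $\E\|\sum_jY_{\kappa_j}\|\leq3J$, and hence $\E\|\sum_jZ_{\kappa_j}^2\|\leq8BJ$. Facts~\ref{fact:rad} and~\ref{fact:matrix} and Jensen's inequality now give
\[
\E U\leq\frac2J\,\E\Big\|\sum_j\epsilon_jZ_{\kappa_j}\Big\|\leq\frac2J\sqrt{16BJ\ln(2d)}=8\sqrt{B\ln(2d)/J}.
\]
This proves the lemma. \qed

\end{document}
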